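# Rate-Optimal Private Estimation of the Maximal Information Coefficient

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lazarsfeld, Johnson, and Adeniran (2022) showed that the population Maximal Information Coefficient can be estimated consistently under $\epsilon$-differential privacy. Their mechanism needs the range of the data and two tuning parameters, and it comes with no rate of convergence. We define MICw, a polynomial-time rank statistic that needs none of these inputs and has a sensitivity bound about half as large. With Laplace noise, it satisfies a finite-sample error bound for every distribution on the plane. For Lipschitz copula densities its expected error is $O(n^{-1/2}+\log(\epsilon n)/(\epsilon n))$, and we prove a lower bound that matches up to a constant. For $s$-Hölder copula densities the same mechanism has error $O(n^{-s/(s+1)}+\log(\epsilon n)/(\epsilon n))$, which is optimal up to logarithmic factors in the first term.

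## 1 Introduction

The Maximal Information Coefficient (MIC) scores the dependence between two numeric variables by the largest normalized mutual information that a grid can extract from them (Reshef et al., 2011). Its population version, $\mathrm{MIC}^*$, lies in $[0,1]$ and is unchanged by increasing transformations of either variable (Reshef et al., 2016). When the data describe people, an estimate of $\mathrm{MIC}^*$ should be released under a guarantee such as differential privacy (DP).

Lazarsfeld, Johnson, and Adeniran (2022) identified the difficulty. The efficient estimator MICe puts equally many points in each column, so changing one record can move every column boundary. Their sensitivity bound for MICe accordingly grows with the number of cells. They avoided this with MICr, whose boundaries are equally spaced in a rectangle fixed in advance. They proved that MICr is consistent and has sensitivity at most $(4\log_2 n+6)/n$, which gives a consistent private mechanism, MICr-Lap. They left open whether the known range can be dispensed with. Their analysis also gives no rate of convergence to $\mathrm{MIC}^*$ and no lower bound.

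We return to columns with equally many points, but average the mutual information over all shifts of those columns. After averaging, a changed record matters only near its old and new positions. We then subtract penalties that keep the statistic from overestimating, so that the resolution can be chosen by maximization at no privacy cost. We call the statistic MICw, for "window", and its private version MICw-Lap.

| | MICr-Lap | MICw-Lap |
|---|---|---|
| Inputs besides the data and $\epsilon$ | range, grid budget $B$, refinement factor | none |
| Distributions covered | supported in the given range | all |
| Sensitivity bound | $(4\log_2 n+6)/n$ | $(\min\{2\log_2 n,\,3\log_2(\epsilon n)\}+4)/n$ |
| Error in general | tends to $0$ | finite-sample bound |
| Worst-case error, Lipschitz copula densities | $\Omega(1)$ | $\Theta(n^{-1/2}+\log(\epsilon n)/(\epsilon n))$, optimal |
| Time | $O(B^4)$ | $O(n^{7/2})$ |

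Our main result, Theorem 2, bounds the error of MICw-Lap. Theorem 3 gives lower bounds, which hold even for approximate DP with known marginals. One consequence is that private estimation of $\mathrm{MIC}^*$ can be consistent for all distributions exactly when $\epsilon n\to\infty$.

## 2 Preliminaries

Logarithms are natural unless marked otherwise. We write $H$ for entropy, $h$ for binary entropy, and $x_+=\max\{x,0\}$. The letter $C$ and the symbol $\lesssim$ involve absolute constants, and subscripts indicate any other dependence.

### 2.1 Grids, Ranks, and Copulas

A dataset $D$ consists of $n$ points $(x_i,y_i)\in\mathbb R^2$. For $k,\ell\ge2$, a $k\times\ell$ grid $G=(P,Q)$ divides the $y$-axis into $k$ intervals (rows) and the $x$-axis into $\ell$ intervals (columns). Intervals may be empty, and $|G|=k\ell$. A distribution $\Pi$ induces a joint law $\Pi|_G$ of row and column. Its mutual information is $I(\Pi|_G)$, and
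$$I^\star(\Pi|_G)=I(\Pi|_G)/\log\min\{k,\ell\}.$$
The notation $D|_G$ refers to the empirical distribution of $D$.

We break ties at random. Record $i$ receives independent uniform variables $\xi_i,\zeta_i\in[0,1]$, and its coordinates are compared as the pairs $(x_i,\xi_i)$ and $(y_i,\zeta_i)$ in lexicographic order. For $(X,Y)\sim\Pi$, put
$$U=F_X(X-)+\xi\,\big(F_X(X)-F_X(X-)\big),$$
and define $V$ from $Y$ and $\zeta$ in the same way. Then $U$ and $V$ are uniform, and $X=F_X^{-1}(U)$ and $Y=F_Y^{-1}(V)$ almost surely (Rüschendorf, 2009). The tie-broken ranks of an i.i.d. sample are almost surely the ranks of the points $(U_i,V_i)$. The law of $(U,V)$ is the *copula* of $\Pi$.

**Definition 1 (Hölder class).** For $s\in(0,1]$ and $L>0$, the class $\mathcal H(s,L)$ contains every $\Pi$ whose copula has a density $c$ with $|c(z)-c(z')|\le L\|z-z'\|_\infty^s$ on $[0,1]^2$.

The marginals of $\Pi$ are unrestricted, and $c$ may vanish.

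### 2.2 The MIC* and MICr Statistics

The quantity to be estimated is $\mathrm{MIC}^*(\Pi)=\sup_G I^\star(\Pi|_G)$. Let $Y_P$ denote the interval of $P$ containing $Y$. Reshef et al. (2016, Section 3) proved that
$$\mathrm{MIC}^*(\Pi)=\sup_P\frac{\max\{I(X;Y_P),\,I(X_P;Y)\}}{\log|P|},\tag{1}$$
where $P$ runs over finite partitions of the line into at least two intervals.

MICr maximizes $I^\star(D|_G)$ over certain grids with at most $B$ cells. These are subgrids of equally spaced master grids on a public rectangle containing the data. Lazarsfeld et al. (2022) prove its consistency when $B\to\infty$ and $B=O(n^\alpha)$ for some $\alpha<1/2$.

### 2.3 Differential Privacy

Two datasets of size $n$ are *neighbors* if they differ in at most one record. A mechanism $\mathcal A$ is $(\epsilon,\delta)$-DP if $\Pr(\mathcal A(D)\in E)\le e^\epsilon\Pr(\mathcal A(D')\in E)+\delta$ for all neighbors $D,D'$ and events $E$. When $\delta=0$ it is $\epsilon$-DP.

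The *sensitivity* of a statistic is its largest change between neighbors. If the sensitivity is at most $\Delta$, adding Laplace noise $\mathrm{Lap}(\Delta/\epsilon)$ of scale $\Delta/\epsilon$ gives $\epsilon$-DP (Dwork et al., 2006). We write $[x]_{0,1}$ for the point of $[0,1]$ nearest to $x$.

## 3 MICw Mechanism

### 3.1 Non-private MICw Statistic

Fix a partition $P$ of the tie-broken $y$-axis into $k$ rows, and a smoothing level $\beta\in[0,1)$. For a nonempty set $w$ of records, let $p_w$ list the fraction of $w$ in each row. With $u_k$ the uniform distribution on the rows, set
$$\Phi_\beta(w)=|w|\,H\big((1-\beta)p_w+\beta u_k\big),\qquad \Phi_\beta(\emptyset)=0.$$
Given a width $m\le n$, the *window* $w_t$ consists of the records whose $x$-rank lies in $(t-m,t]$, for $t=1,\dots,n+m-1$. Every record lies in exactly $m$ windows. Define
$$W_\beta(D,P,m)=\frac1n\Big(\Phi_\beta(D)-\frac1m\sum_t\Phi_\beta(w_t)\Big).$$

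The windows with $t$ in one residue class modulo $m$ form a column partition. Thus $W_0$ is the average mutual information of $m$ shifted grids. The quantity $W_\beta$ is the same average when the row label is passed through a channel that replaces it by a uniform label with probability $\beta$. We have
$$0\le W_\beta\le W_0\le\log k,\qquad W_\beta\ge W_0-\beta\log k-h(\beta).\tag{2}$$
The first chain uses data processing. The last inequality follows from $0\le H((1-\beta)p+\beta u_k)-(1-\beta)H(p)-\beta\log k\le h(\beta)$.

**Definition 2 (MICw statistic).** The score of $(P,m)$ is
$$S(D,P,m)=\frac1{\log k}\left[\Big(\sqrt{W_\beta(D,P,m)}-\frac{k}{\sqrt n}\Big)_+^2-\frac{3k}{m}\right].$$
$\mathrm{MICw}(D,\beta)$ is the maximum of $0$ and all scores with $2\le k\le\sqrt n$ and $m\le n$ a power of two. The maximum includes the scores obtained by exchanging the two axes.

The term $3k/m$ pays for overfitting inside a window. The shrinkage by $k/\sqrt n$ pays for optimizing $P$. It acts on $\sqrt{W_\beta}$ so that it costs little when the dependence is weak.

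**Theorem 1.** *Let $n\ge4$ and $\beta\in(0,1)$. For any fixed distinct tie-breakers, $\mathrm{MICw}(\cdot,\beta)$ has sensitivity at most $(3\log_2(1/\beta)+4)/n$. It can be computed in $O(n^{7/2})$ arithmetic operations.*

The proof is in Appendix A. A changed record disturbs $O(m)$ windows, each of weight $1/m$, so the bound does not depend on the resolution.

### 3.2 MICw-Lap Mechanism

**Mechanism 1 (MICw-Lap).** For $n\ge8$ and $\epsilon\ge4/n$, let $\beta=\max\{1/(\epsilon n),\,n^{-2/3}\}$ and $\Delta=(3\log_2(1/\beta)+4)/n$. Release
$$\text{MICw-Lap}(D,\epsilon)=\big[\mathrm{MICw}(D,\beta)+\mathrm{Lap}(\Delta/\epsilon)\big]_{0,1}.$$

**Theorem 2 (Main theorem).** *MICw-Lap is $\epsilon$-DP. Let $D$ consist of $n$ i.i.d. points from $\Pi$, and let $\mathrm{err}(\Pi)=\mathbb E\,|\text{MICw-Lap}(D,\epsilon)-\mathrm{MIC}^*(\Pi)|$.*

*(a) For every distribution $\Pi$ on $\mathbb R^2$,*
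$$\mathrm{err}(\Pi)\le\inf_G\Big\{\mathrm{MIC}^*(\Pi)-I^\star(\Pi|_G)+C\sqrt{|G|/n}\Big\}+C\,\frac{\log(\epsilon n)}{\epsilon n}.$$

*(b) For every $s\in(0,1]$, $L>0$, and $\Pi\in\mathcal H(s,L)$,*
$$\mathrm{err}(\Pi)\le C_{s,L}\,n^{-s/(s+1)}+C\,\frac{\log(\epsilon n)}{\epsilon n}.$$

The mechanism is not given $G$, $s$, or $L$. The central step of the proof (Appendix B) shows that the expected amount by which MICw exceeds $\mathrm{MIC}^*$ is $O(n^{-1/2})$ for every distribution. After that, it is enough to exhibit one good pair $(P,m)$.

For part (b) there are two regimes. If the copula density is small somewhere, then $\mathrm{MIC}^*$ is bounded away from zero and a bounded number of rows suffices. Otherwise many rows may be needed, but the information lost inside a window is of second order.

No choice of parameters gives MICr-Lap a bound like (b), even when its declared range is correct. Take any distribution on $[0,1]^2$, and rescale and translate each axis until its support lies in one cell of every master grid. The copula and $\mathrm{MIC}^*$ are unchanged, but MICr is now $0$. The mechanism then outputs $0$ with probability $1/2$, so its expected error is at least $\mathrm{MIC}^*/2$.

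## 4 Lower Bounds

**Theorem 3.** *There is an absolute constant $L_0$ with the following property. Let $s\in(0,1]$, $L\ge L_0$, $n\ge8$, $\epsilon\ge4/n$, and $\delta\le\epsilon$. Every $(\epsilon,\delta)$-DP mechanism $\mathcal A$ satisfies*
$$\sup_{\Pi\in\mathcal H(s,L)}\mathbb E\,|\mathcal A(D)-\mathrm{MIC}^*(\Pi)|\;\gtrsim_s\;\frac1{\sqrt n}+\frac{n^{-s/(s+1)}}{(\log n)^{(s+2)/(s+1)}}+\frac{\log(\epsilon n)}{\epsilon n}.$$
*The first two terms apply to non-private estimators as well.*

The obstacle in proving this is that the optimal grid moves when the distribution is perturbed. Appendix C constructs a family of copulas on which $\mathrm{MIC}^*$ is an exact affine function of a one-dimensional entropy integral.

**Corollary 4.**

*(a) For fixed $L\ge L_0$, the minimax expected error of $\epsilon$-DP estimation of $\mathrm{MIC}^*$ over $\mathcal H(1,L)$ is*
$$\Theta\Big(\frac1{\sqrt n}+\frac{\log(\epsilon n)}{\epsilon n}\Big)\qquad(n\ge8,\ \epsilon n\ge4).$$

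*(b) A sequence of $\epsilon_n$-DP estimators that is consistent for every $\Pi$ exists if and only if $n\epsilon_n\to\infty$. In that case MICw-Lap is such a sequence.*

Part (a) combines Theorems 2(b) and 3. Sufficiency in part (b) follows from Theorem 2(a) by fixing a nearly optimal $G$ and letting $n$ grow. Necessity is shown in Appendix C.2.

## 5 Related Work

The closest work is that of Lazarsfeld et al. (2022), whose plan of adding Laplace noise to a low-sensitivity variant of MIC we follow. They also propose a mechanism that perturbs cell counts, which likewise needs the range. Their consistency proof rests on Reshef et al. (2016), as corrected by Lazarsfeld and Johnson (2021). Private consistency alone could also be obtained by sample-and-aggregate (Nissim et al., 2007). We know of no published minimax rate for $\mathrm{MIC}^*$, with or without privacy.

For fixed finite alphabets, Zhang et al. (2014) determined the sensitivity of mutual information. Acharya et al. (2018) studied private entropy estimation, with coupling lower bounds of the kind we use. Kusner et al. (2016) privatized several other dependence scores.

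Several of our tools are borrowed.

- Averaging over shifts comes from the averaged shifted histogram of Scott (1985). Romano et al. (2018) average normalized mutual information over random grids to reduce variance.
- The dynamic program over rows is that of Reshef et al. (2011).
- Choosing a resolution by penalization follows Barron et al. (1999).
- Lemma 5 contains a cruder version of a bound of Agrawal (2020), for labels that need not be identically distributed.
- The moment-matching lower bound follows Lepski et al. (1999), Cai and Low (2011), Wu and Yang (2016), and Han et al. (2020).

The middle term of Theorem 3 agrees with the lower bound for the entropy of a *one*-dimensional Hölder density stated by Jiao et al. (2018). For two-dimensional entropy they obtain the slower exponent $s/(s+2)$.

## 6 Discussion and Future Work

A known range is not needed to estimate $\mathrm{MIC}^*$ privately. On Lipschitz copula densities, privacy leaves the optimal rate unchanged whenever $\epsilon\gtrsim(\log n)/\sqrt n$.

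Three limitations remain. For $s<1$, our upper and lower bounds differ by a factor of at most $\log^2n$ in the non-private term. Our algorithm is slower than MICr at the usual grid budgets. Finally, the penalties were chosen for the proofs and we report no experiments, so we do not claim that MICw-Lap is more accurate than a well-tuned MICr-Lap on small datasets.

# Appendices

## A MICw Details

This appendix proves the two claims of Theorem 1.

### A.1 Computing MICw

For fixed $k$ and $m$, the score is nondecreasing in $W_\beta$. Moreover, $W_\beta$ is a sum of one term per row, and each row holds a possibly empty run of consecutive $y$-ranks.

Fix the lower end of a run and extend it one record at a time. Each step changes $m$ window counts, so the terms for all runs can be tabulated in $O(n^2m)$ operations. Dynamic programming over the number of rows used and the last rank covered then finds the best partition in $O(kn^2)$ operations. Summing over powers of two $m\le n$ and over $k\le\sqrt n$ gives $O(n^{7/2})$. ∎

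### A.2 MICw Sensitivity

Fix $P$ and $m$, and put $\Lambda=\log(k/\beta)$. View $\Phi_\beta$ as a function of real row counts $N_1,\dots,N_k$ with sum $N$. Write $K_{ab}=(1-\beta)\mathbf 1\{a=b\}+\beta/k$ and $\tilde N_a=\sum_bK_{ab}N_b$. Then $\Phi_\beta=\sum_a\tilde N_a\log(N/\tilde N_a)$, and
$$\frac{\partial\Phi_\beta}{\partial N_b}=\sum_aK_{ab}\log\frac N{\tilde N_a}\in[0,\Lambda].$$
So adding a record to any set raises $\Phi_\beta$ by an amount in $[0,\Lambda]$.

Let $F(D)=\sum_t\Phi_\beta(w_t)$. Pad the $x$-sorted list of records with blanks on both sides, so that $F$ is a sum over all segments of length $m$. Let $D^-$ be $D$ with a record $z$ removed, and mark the gap that $z$ leaves. Segments of $D$ that avoid $z$ correspond exactly to segments of $D^-$ that do not cross the gap.

The remaining segments of $D$ are $A_j\cup\{z\}$ for $0\le j<m$, where $A_j$ has $j$ symbols to the left of the gap and $m-1-j$ to the right. The remaining segments of $D^-$ are $B_1,\dots,B_{m-1}$, where $B_j$ is $A_j$ with one more symbol on the right. Therefore
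$$F(D)-F(D^-)=\Phi_\beta(A_0)+\sum_{j=0}^{m-1}\big[\Phi_\beta(A_j\cup\{z\})-\Phi_\beta(A_j)\big]-\sum_{j=1}^{m-1}\big[\Phi_\beta(B_j)-\Phi_\beta(A_j)\big].$$
This lies in $[-m\Lambda,\;m\Lambda+m\log k]$. Also $\Phi_\beta(D)-\Phi_\beta(D^-)\in[0,\Lambda]$.

Neighbors $D$ and $D'$ have a common $D^-$, so
$$n\,|W_\beta(D,P,m)-W_\beta(D',P,m)|\le3\Lambda+\log k=3\log(1/\beta)+4\log k.$$
The map $x\mapsto(\sqrt x-k/\sqrt n)_+^2$ is 1-Lipschitz, and $\log k\ge\log2$. Hence each score has sensitivity at most $(3\log_2(1/\beta)+4)/n$. The family of pairs $(P,m)$ does not depend on the data, so the maximum obeys the same bound. ∎

## B MICw-Lap Details

### B.1 MICw-Lap Privacy

The tie-breakers are independent of the data and almost surely distinct. Conditional on them, the output is a truncated Laplace mechanism, which is $\epsilon$-DP by Theorem 1. Averaging over the tie-breakers preserves the DP inequality. ∎

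### B.2 MICw-Lap Error

Write $\mu=\mathrm{MIC}^*(\Pi)$ and $T=\mathrm{MICw}(D,\beta)\in[0,1]$. For an interval $J\subseteq[0,1]$ of length $|J|$, let
$$\eta_J(u)=\Pr(V\in J\mid U=u),\qquad \psi(J)=\int_0^1\eta_J\log\frac{\eta_J}{|J|}\,du\ge0.$$
For a partition $P$ of the $V$-axis, let $I(P)=I(U;V_P)=\sum_{J\in P}\psi(J)$. Such a partition labels the sample by runs of consecutive $y$-ranks, so its score is among those in Definition 2 when $k$ and $m$ are in range. Every statement below also holds with the axes exchanged.

The error bounds rest on four lemmas.

**Lemma 1.** *$\mu$ is the supremum of $I(P)/\log|P|$ over partitions of either axis of the copula.*

**Lemma 2.** *For every $\Pi$, $\ \mathbb E(T-\mu)_+\lesssim n^{-1/2}$.*

**Lemma 3.** *Let $P$ have $k$ rows, and let $m\le n$.*

*(i) If $G=(P,Q)$ is a $k\times\ell$ grid, then $\mathbb EW_0(D,P,m)\ge I(\Pi|_G)-k/n-(\ell m/n)\log k$.*

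*(ii) If $\Pi\in\mathcal H(s,L)$ and $P$ partitions the $V$-axis, then $\mathbb EW_0(D,P,m)\ge I(P)-k/n-L(m/n)^s$. If $\min c\ge1/2$, the last term can be replaced by $2L^2(m/n)^{2s}$.*

**Lemma 4.** *Let $\Pi\in\mathcal H(s,L)$ with $\mu>0$. For some $k$, the supremum in Lemma 1 is unchanged when restricted to partitions with $k$ parts. This $k$ satisfies $k\lesssim_{s,L}\mu^{-1/(2s)}$ if $\min c\ge1/2$, and $k\lesssim_{s,L}1$ otherwise.*

We first deduce the theorem and then prove the lemmas.

*Proof of Theorem 2(a) and (b).* Truncation cannot increase the error, and the noise has mean absolute value $\Delta/\epsilon\lesssim\log(\epsilon n)/(\epsilon n)$. Since
$$\mathbb E|T-\mu|=2\,\mathbb E(T-\mu)_++(\mu-\mathbb ET),$$
Lemma 2 leaves only $\mu-\mathbb ET$ to be bounded.

Suppose that $(P,m)$ is allowed in Definition 2 and that $\mathbb EW_0\ge\theta\log k-\tau$ for some $\theta,\tau\ge0$. The function $g(x)=(\sqrt x-k/\sqrt n)_+^2$ is convex, nondecreasing, and 1-Lipschitz, and it satisfies $g(x)\ge x-2k\sqrt{x/n}$. Jensen's inequality and (2) give
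$$\theta-\mathbb ET\lesssim k\sqrt{\frac\theta n}+\frac km+\frac{\tau}{\log k}+\beta\log\frac1\beta.\tag{3}$$
The last term is $O(n^{-1/2}+\log(\epsilon n)/(\epsilon n))$.

(a) Fix a $k\times\ell$ grid $G$. By symmetry assume $k\le\ell$. Assume also $k\ell\le n$, since the bound is otherwise trivial. Then $k\le\sqrt n$. Let $m$ be the largest power of two not exceeding $\sqrt{kn/\ell}$. Apply (3) and Lemma 3(i) with $\theta=I^\star(\Pi|_G)\le1$. Each of $k/\sqrt n$, $k/m$, $k/n$, and $\ell m/n$ is $O(\sqrt{k\ell/n})$, as required.

(b) In this part, constants may depend on $s$ and $L$, so we may take $n$ large. Put $\rho=n^{-s/(s+1)}\ge n^{-1/2}$. If $\mu\le\rho$, then $\mu-\mathbb ET\le\rho$ because $T\ge0$. Otherwise take $k$ from Lemma 4. We apply (3) and Lemma 3(ii) to $k$-part partitions with $\theta=I(P)/\log k$ tending to $\mu$.

If $\min c<1/2$, then $k\lesssim1$. Choose $m\asymp1/\rho$. Then $k/\sqrt n$, $k/m$, and $(m/n)^s$ are all $O(\rho)$.

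If $\min c\ge1/2$, then $k\lesssim\rho^{-1/(2s)}=n^{1/(2s+2)}$, so $k\le\sqrt n$ for large $n$. Choose $m\asymp n^{(2s+1)/(2s+2)}$. Then $k/m$ and $(m/n)^{2s}$ are $O(\rho)$. Because $s\le1$,
$$k\sqrt{\mu/n}\lesssim\mu^{(s-1)/(2s)}n^{-1/2}\le\rho^{(s-1)/(2s)}n^{-1/2}=\rho.\qquad∎$$

### B.3 Proofs of Lemmas 1, 3, and 4

We will use Gibbs' inequality in the following form. If $J_i$ is the row of record $i$ and $q$ is any distribution on the rows, then
$$\Phi_0(w)\le\sum_{i\in w}\log\frac1{q(J_i)}.\tag{4}$$

*Proof of Lemma 1.* The variable $X$ is a function of $U$, and $U$ is a function of $X$ and independent noise. Hence $I(U;V_P)=I(X;V_P)$.

Call $(F_Y(y-),F_Y(y))$ an *atom interval*. Up to null events, partitions of the $Y$-axis are the same as partitions of the $V$-axis with no cut inside an atom interval.

Suppose a cut lies inside an atom interval. Move it within that interval, between the neighboring cuts. The conditional law of $V_P$ given $X$ is affine in its position, so $I(X;V_P)$ is convex in its position. We can therefore move the cut to an end of the atom interval, or merge it with another cut, without losing information. Repeating this removes all such cuts and adds no rows. The lemma now follows from (1). ∎

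*Proof of Lemma 3.* Let $q$ be the vector of true row probabilities. Bounding relative entropy by $\chi^2$ gives
$$\mathbb E\,\Phi_0(D)/n=H(q)-\mathbb E\,\mathrm{KL}(p_D\|q)\ge H(q)-k/n.\tag{5}$$

(i) At most $\ell m$ windows meet more than one column of $Q$, and each has $\Phi_0\le m\log k$. To every other window, apply (4) with the empirical row distribution of its column. Since each record lies in $m$ windows,
$$\frac1m\sum_t\Phi_0(w_t)\le\ell m\log k+\sum_{A\in Q}\Phi_0(\{i:x_i\in A\}).$$
The last sum is $n$ times the empirical conditional entropy of row given column. Conditional entropy is concave in the joint law, so its expectation is at most the population value. Combining this with (5) proves (i).

(ii) Condition on $U_1,\dots,U_n$. Write $\eta(u)=(\eta_J(u))_{J\in P}$, and let $\bar\eta$ be the average of $\eta(U_i)$ over a window $w$. Concavity of entropy gives
$$\mathbb E[\Phi_0(w)\mid U_1,\dots,U_n]\le|w|H(\bar\eta)=\sum_{i\in w}H(\eta(U_i))+\sum_{i\in w}\mathrm{KL}(\eta(U_i)\|\bar\eta).$$

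Let $d_w$ be the diameter of $\{U_i:i\in w\}$. On that set, $\eta_J$ varies by at most $o_J=|J|Ld_w^s$. The variance of its values is at most their mean squared distance from their minimum. As they are nonnegative, this is at most $\min\{o_J\bar\eta_J,\,o_J^2\}$.

Using $\mathrm{KL}\le\chi^2$, the last sum is at most $|w|\sum_Jo_J=|w|Ld_w^s$. If $c\ge1/2$, then $\bar\eta_J\ge|J|/2$, and the sum is at most $2|w|L^2d_w^{2s}$.

The diameter $d_w$ is a sum of $j<m$ uniform spacings, so
$$\mathbb Ed_w^2=\frac{j(j+1)}{(n+1)(n+2)}\le(m/n)^2.$$
Thus $\mathbb Ed_w^a\le(m/n)^a$ for $0<a\le2$. To finish, sum over windows and use $\sum_t|w_t|=nm$, inequality (5), and $I(P)=H(q)-\mathbb EH(\eta(U))$. ∎

*Proof of Lemma 4.* Since $c\le1+L$, the quantity $I_\infty=\iint c\log c$ is at most $\log(1+L)$. Every partition has $I(P)\le I_\infty$, so only finitely many sizes can approach the supremum $\mu>0$. One such size $k$ therefore gives the supremum, and $\mu\log k\le I_\infty$.

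Suppose $\min c\ge1/2$. Let $P'$ have $j=\lfloor k/2\rfloor$ equal rows, and let $\bar c$ be $c$ averaged in $v$ over each row. Then
$$I_\infty-I(P')=\iint c\log\frac c{\bar c}\le\iint\frac{(c-\bar c)^2}{\bar c}\le2L^2j^{-2s}.$$
We have $I(P')\le\mu\log j$, and so $\mu\log2\le\mu\log(k/j)\le2L^2j^{-2s}$. This gives $k\le3j\lesssim_{s,L}\mu^{-1/(2s)}$.

Suppose instead $\min c<1/2$. Then $c\le3/4$ on a square of side $a=\min\{1,(4L)^{-1/s}\}$. This square is a cell of a $3\times3$ grid, and its probability is at least $a^2/4$ below the product of its marginal probabilities. Pinsker's inequality gives $\mu\ge a^4/(8\log3)$. Hence $\log k\le I_\infty/\mu\lesssim_{s,L}1$. ∎

### B.4 Proof of Lemma 2

Let $r^*=\lceil3\log_2n\rceil$. An interval $(a,b]\subseteq(0,1]$ has *level $r$* if $a,b\in2^{-r}\mathbb Z$. A partition is *fine* if all its rows have level $r^*$. There are at most $(2n^3)^k$ fine partitions with $k$ rows.

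Except with probability $1/n$, the $V_i$ lie in distinct cells of width $2^{-r^*}$. In that case every labeling of the sample by rows comes from a fine partition, so only fine partitions need to be considered.

Write $\mathbb E_n$ for the sample average, and define
$$f_J(u,v)=\mathbf 1\{v\in J\}\log\frac{\eta_J(u)+1/n}{|J|+1/n},\qquad R_w=\sum_{i\in w}\log\frac{p_w(J_i)}{\eta_{J_i}(U_i)}.$$
Inequality (4) with $q(J)=(|J|+1/n)/(1+k/n)$ gives $\Phi_0(D)\le k-\sum_i\log(|J_i|+1/n)$. Also $-\Phi_0(w)=R_w+\sum_{i\in w}\log\eta_{J_i}(U_i)$. Together these yield
$$W_0(D,P,m)\le\sum_{J\in P}\mathbb E_nf_J+\frac kn+\frac1{nm}\sum_tR_{w_t}.\tag{6}$$
The next two lemmas, proved in Appendix B.5, control the two random terms.

**Lemma 5.** *For a fixed $P$ with $k$ rows and any window $w$, $\ \mathbb E[e^{R_w/3}\mid U_1,\dots,U_n]\le3^{2k/3}$.*

**Lemma 6.** *There is a random variable $Z\ge1$ with $\mathbb EZ^2\lesssim1$ such that every fine $P$ with $2\le k\le\sqrt n$ rows satisfies*
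$$\sum_{J\in P}\mathbb E_nf_J\le I(P)+C\log k\,\sqrt{\frac Zn}\Big(\sqrt{kI(P)}+1\Big)+\frac{CZk\log^3n}n.$$

*Proof of Lemma 2.* Windows in one residue class modulo $m$ are disjoint, so their variables $R_w$ are conditionally independent. Multiply the bounds of Lemma 5 within each class, and then average over classes using convexity of the exponential. There are $n+m-1$ windows and $2\log3<3$, so
$$\mathbb E\exp\Big(\frac1{3m}\sum_tR_{w_t}-k\Big(\frac nm+1\Big)\Big)\le1.$$
By Markov's inequality, the exponent exceeds $k\log(2n^3)+3\log n$ with probability at most $(2n^3)^{-k}n^{-3}$. Take a union bound over $k$, $m$, and fine $P$. Except with probability $1/n$, the last two terms of (6) always total at most $3k/m+Ck(\log n)/n$.

We next simplify the bound of Lemma 6. If $C\sqrt Z\log k\le2\sqrt k$, then
$$C\log k\,\sqrt{ZkI(P)/n}\le2k\sqrt{I(P)/n}.$$
Otherwise $k\lesssim Z^2$, so $kI(P)\le k\log k\lesssim Z^3$, and the same term is $O(Z^2\log k/\sqrt n)$. Further, the AM–GM inequality bounds any term of size $O(Zk\log^3n/n)$ by
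$$k^2/n+O(Z^2\log^6n/n)\le k^2/n+O(Z^2/\sqrt n).$$
Substituting into (6) gives
$$W_\beta\le W_0\le\Big(\sqrt{I(P)}+\frac k{\sqrt n}\Big)^2+b,\qquad b=\frac{3k}m+\frac{CZ^2\log k}{\sqrt n}.$$

The triangle inequality in $\mathbb R^2$ now shows $\sqrt{W_\beta}\le k/\sqrt n+\sqrt{I(P)+b}$. By Lemma 1,
$$S(D,P,m)\le\frac{I(P)}{\log k}+\frac{CZ^2}{\sqrt n}\le\mu+\frac{CZ^2}{\sqrt n}.$$
The same argument applies with the axes exchanged. The excluded events have total probability at most $4/n$, and $T\le1$ on them. Taking expectations completes the proof. ∎

### B.5 Proofs of Lemmas 5 and 6

*Proof of Lemma 5.* All expectations here are conditional on the $U_i$, so the labels $J_i$ are independent. Let $N_J$ count the records of $w$ in row $J$, and let $\lambda_J=\sum_{i\in w}\eta_J(U_i)$. Discard rows with $\lambda_J=0$.

Put $d_J(x)=x\log(x/\lambda_J)-x+\lambda_J$. Then $R_w=R'+R''$, where
$$R'=\sum_Jd_J(N_J),\qquad R''=\sum_{i\in w}\log\frac{\lambda_{J_i}/|w|}{\eta_{J_i}(U_i)}.$$
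The variable $e^{R''}$ is a likelihood ratio, so $\mathbb Ee^{R''}\le1$. Hölder's inequality gives $\mathbb Ee^{R_w/3}\le(\mathbb Ee^{R'/2})^{2/3}$. It is therefore enough to show $\mathbb Ee^{R'/2}\le3^k$.

For $y>0$, let $E_{J,y}(x)=(y/\lambda_J)^xe^{\lambda_J-y}$. For any positive numbers $y_J$, the inequality $a\le e^{a-1}$ gives
$$\mathbb E\prod_JE_{J,y_J}(N_J)=e^{\sum_J(\lambda_J-y_J)}\prod_{i\in w}\sum_J\eta_J(U_i)\frac{y_J}{\lambda_J}\le1.\tag{7}$$
If $y$ lies between $\lambda_J$ and $x$, then $E_{J,y}(x)\ge E_{J,y}(y)=e^{d_J(y)}$. Integrating the derivative of $e^{d_J/2}$ from $\lambda_J$ to $x$, and noting that $E_{J,\lambda_J}\equiv1$, we obtain
$$e^{d_J(x)/2}\le E_{J,\lambda_J}(x)+\int_0^\infty E_{J,y}(x)\cdot\tfrac12e^{-d_J(y)/2}|d_J'(y)|\,dy.$$
The right side is a mixture of the functions $E_{J,y}$ with total weight at most $3$. The atom contributes $1$, and each side of $\lambda_J$ contributes at most $1$. Multiplying over $J$ and applying (7) gives $\mathbb Ee^{R'/2}\le3^k$. ∎

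*Proof of Lemma 6.* Norms are in $L^2$ of the copula, and empty rows are ignored. We have $|f_J|\le\log(n+1)$. We first establish three further estimates, for $k\ge2$ and $J\subseteq J'$:
$$\mathbb Ef_J\le\psi(J),\qquad\|f_J\|^2\lesssim\psi(J)\log k+k^{-2},\qquad\|f_{J'}-f_J\|\lesssim|J'\setminus J|^{1/3}.\tag{8}$$

*Mean.* Put $a=\eta_J+1/n$ and $b=|J|+1/n$. Both $a/b$ and $\eta_J/|J|$ are probability densities on $[0,1]$. Gibbs' inequality gives $\int\eta_J\log(a/b)\le\psi(J)$.

*Norm.* For $x>0$ we have $x\log^2x\lesssim(1+(\log x)_+)(x\log x-x+1)$, as one sees by comparing the two sides near $0$, $1$, and $\infty$. Since $a/b\le1/|J|$ and $\int a=b$,
$$\|f_J\|^2\le\int a\log^2\frac ab\lesssim\log\frac e{|J|}\int a\log\frac ab\le\psi(J)\log\frac e{|J|}.$$
The last step is the log-sum inequality. If $|J|\ge k^{-3}$, the result is $O(\psi(J)\log k)$. Otherwise, $\psi(J)\le|J|\log(1/|J|)$ shows that it is $O(|J|^{2/3})=O(k^{-2})$.

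*Increments.* Define $a',b'$ from $J'$. Let $\sigma=|J'\setminus J|$ and $\nu=a'-a$, so that $\int\nu=b'-b=\sigma$. Using $\log^2x\le x-1$ for $x\ge1$, the region $v\in J$ contributes at most
$$2\int a\log^2\frac{a'}a+2b\log^2\frac{b'}b\le4\sigma$$
to the squared norm. We have $\nu\le a'\le2$ and $\sigma\le b'\le2$. So the region $v\in J'\setminus J$ contributes at most
$$2\int\nu\log^2\frac2\nu+2\sigma\log^2\frac2\sigma\lesssim\int\nu^{2/3}+\sigma^{2/3}\le2\sigma^{2/3}.$$
This proves (8).

*Chaining.* Let $J^r$ be the smallest level-$r$ interval containing $J$. For $1\le r\le r^*$, let $\mathcal F_r$ consist of the functions $f_J$ and $f_J-f_{J^{r-1}}$ with $J$ of level $r$. Then $|\mathcal F_r|\le2\cdot4^r$.

For $g\in\mathcal F_r$, Bernstein's inequality (Boucheron et al., 2013, Section 2.8) says that
$$(\mathbb E_n-\mathbb E)g\le\|g\|\sqrt{2x/n}+2x\log(n+1)/n$$
with probability at least $1-e^{-x}$. Let $Z$ be the smallest $z\ge1$ for which this holds with $x=2(r+1)z$ for every $r$ and every $g\in\mathcal F_r$. For $z\ge1$,
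$$\Pr(Z>z)\le\sum_r2\cdot4^re^{-2(r+1)z}\le5e^{-2z},$$
so $\mathbb EZ^2\lesssim1$.

Take $r_0=\lceil3\log_2k\rceil\le r^*$. For $J$ of level $r^*$, write
$$f_J=f_{J^{r_0}}+\sum_{r_0<r\le r^*}(f_{J^r}-f_{J^{r-1}}).$$
By (8), the first function has norm at most $\|f_J\|+C/k$, and the $r$th increment has norm $O(2^{-r/3})$. Summing the deviation bounds gives
$$(\mathbb E_n-\mathbb E)f_J\lesssim\sqrt{\frac{Z\log k}n}\Big(\|f_J\|+\frac1k\Big)+\frac{Z\log^3n}n.$$
Finally, (8) and Cauchy–Schwarz give $\sum_{J\in P}\mathbb Ef_J\le I(P)$ and $\sum_{J\in P}\|f_J\|\lesssim\sqrt{kI(P)\log k}+1$. Summing over the rows proves the lemma. ∎

## C Lower Bound Details

### C.1 A Family with Explicit MIC*

Let $A=[29/64,31/64]$, an interval of length $1/32$. Given $t_0>0$, call $t:\mathbb R\to[0,t_0]$ *admissible* if it vanishes outside $A$ and $|t(u)-t(u')|\le|u-u'|^s$.

**Lemma 7.** *There are absolute constants $L_0$ and $t_0\in(0,1/4]$, a copula density $c_0$, and densities $\phi_-,\phi_+$ with disjoint supports, such that the following holds. For admissible $t$, define $c_t=c_0$ except that, for $u\in A$,*
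$$c_t(u,\cdot)=(1-t(u))\phi_-+t(u)\phi_+,\qquad c_t(u+\tfrac12,\cdot)=(1-t(u))\phi_++t(u)\phi_-.$$
*Then $t\equiv0$ gives $c_0$, and each $c_t$ is the density of a distribution $\Pi_t\in\mathcal H(s,L_0)$ with uniform marginals. Moreover,*
$$\mathrm{MIC}^*(\Pi_t)=\mathrm{MIC}^*(\Pi_0)-\frac2{\log2}\int h(t(u))\,du.\tag{9}$$

A record with first coordinate $u$ or $u+1/2$, where $u\in A$, thus reveals one $\mathrm{Bernoulli}(t(u))$ bit. Nothing else in the sample depends on $t$.

We also need the following standard moment-matching fact.

**Lemma 8.** *For each integer $r\ge1$ there are probability measures $\nu_0,\nu_1$ on $[0,1]$ with equal moments up to order $r$ and with $\int x\log x\,d(\nu_0-\nu_1)\ge1/(54r^2)$.*

Both lemmas are proved in Appendix C.3.

### C.2 Proof of Theorem 3

Suppose two distributions have $\mathrm{MIC}^*$ values that differ by $g$, and the corresponding output laws of $\mathcal A$ are within total variation $1/2$. Then the expected error is at least $g/4$ under one of them.

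Put $t_1(u)=t_0\operatorname{dist}(u,\mathbb R\setminus A)$. The function $\theta t_1$ is admissible for every $\theta\in[0,1]$, and $\int t_1$ is an absolute constant in $(0,1/128)$. We treat the three terms of the theorem separately.

**The privacy term.** If $\epsilon>1$, this term is $O(n^{-1/2})$ and is covered by the next case. So let $\epsilon\le1$. The output laws on neighboring datasets are within total variation $e^\epsilon-1+\delta\le3\epsilon$.

The distributions $\Pi_0$ and $\Pi_{\theta t_1}$ are within total variation $2\theta\int t_1\le\theta$. Replace the records one at a time, using an optimal coupling for each. This shows that the two output laws are within $3\epsilon n\theta$.

Take $\theta=1/(6\epsilon n)$. By (9) and $h(\theta t_1)\ge\theta t_1\log(1/\theta)$, the gap in $\mathrm{MIC}^*$ is $\Omega(\log(\epsilon n)/(\epsilon n))$.

This also gives necessity in Corollary 4(b). If $n\epsilon_n\le K$ along a subsequence, with $K\ge1$, take $\theta=1/(6K)$. Two fixed distributions with different $\mathrm{MIC}^*$ then have output laws within $1/2$ for infinitely many $n$, so the estimator cannot be consistent for both.

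**The parametric term.** Compare $t=t_1/2$ with $t'=(1+n^{-1/2})t_1/2$. The $\chi^2$ divergence for one record is
$$2\int\frac{(t'-t)^2}{t(1-t)}\le\frac2n\int t_1\le\frac1{4n}.$$
By Pinsker's inequality, the two samples are within total variation $1/2$. Since $h'\ge\log3$ on $(0,1/4]$, equation (9) gives a gap of $\Omega(n^{-1/2})$.

**The nonparametric term.** We may take $n$ large in terms of $s$, because the parametric term covers the remaining $n$. Divide $A$ into $M=\lceil(n/\log n)^{1/(s+1)}\rceil$ intervals $A_j$ of width $\omega=1/(32M)$. Set
$$y_j(u)=\omega^{s-1}\operatorname{dist}(u,\mathbb R\setminus A_j),\qquad t=\sum_j\theta_jy_j,\qquad\theta_j\in[0,1].$$
This $t$ is $\omega^{s-1}$-Lipschitz and bounded by $\omega^s$, so it is admissible for large $n$. Under hypothesis $a\in\{0,1\}$, draw the $\theta_j$ independently from the measure $\nu_a$ of Lemma 8, with $r=\lceil4\log n\rceil$.

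We first show that the hypotheses separate $\mathrm{MIC}^*$. We have
$$h(\theta y)=y\,\theta\log(1/\theta)+\theta\,y\log(e/y)+O(y^2),\qquad\sum_j\int y_j=\omega^s/128.$$
The first moments of $\nu_0$ and $\nu_1$ agree. So the two means of $\int h(t)$ differ by at least $\Omega(\omega^s/r^2)-O(\omega^{2s})=\Omega(\omega^s/\log^2n)$.

Under either hypothesis, $\int h(t)$ is a sum of $M$ independent terms of size $O(\omega^{1+s}\log n)$. Its standard deviation is $O(\omega^{s+1/2}\log n)$, which is negligible compared with the gap.

We next show that the hypotheses are indistinguishable. Condition on $U_1,\dots,U_n$. The bits from different sets $A_j\cup(A_j+1/2)$ are then independent under either hypothesis.

Fix $j$, and let $\mathcal L_\theta$ be the likelihood ratio of its bits under $\theta_j=\theta$ against $\theta_j=1/2$. For a record at $u$ or $u+1/2$ with $u\in A_j$, let $\lambda_i=2y_j(u)/(1-y_j(u)/2)\le4\omega^s$. For other records let $\lambda_i=0$. A direct Bernoulli computation gives
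$$\mathbb E_{1/2}[\mathcal L_\theta\mathcal L_{\theta'}]=\prod_i\big(1+(\theta-\tfrac12)(\theta'-\tfrac12)\lambda_i\big).$$
Expanding in the elementary symmetric polynomials $e_d$ and using the matched moments,
$$\mathbb E_{1/2}\Big(\int\mathcal L_\theta\,d(\nu_0-\nu_1)\Big)^2=\sum_de_d(\lambda)\Big(\int(\theta-\tfrac12)^d\,d(\nu_0-\nu_1)\Big)^2\le\sum_{d>r}e_d(\lambda).$$

The $\lambda_i$ are i.i.d., with $n\,\mathbb E\lambda_1\le8n\omega^{1+s}\le(\log n)/4$. So the right side has expectation at most
$$\sum_{d>r}\frac{((\log n)/4)^d}{d!}\le\sum_{d>r}(e/16)^d\le n^{-4}.$$
By Cauchy–Schwarz, the expected total variation for index $j$ is at most $n^{-2}$. The two laws of the whole sample are therefore within $Mn^{-2}=o(1)$.

An estimator whose worst-case error is a small enough constant times the gap would give a test with total error below $1/2$, by thresholding midway between the two means of $\mathrm{MIC}^*$. This is impossible. Hence the error is at least a constant times
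$$\omega^s/\log^2n\asymp n^{-s/(s+1)}(\log n)^{-(s+2)/(s+1)}.\qquad∎$$

### C.3 Proofs of Lemmas 7 and 8

*Proof of Lemma 7.* We start from a piecewise constant density $c_*$. For $u\in[1/4,3/4)$, let $c_*(u,\cdot)$ be uniform on

- $[1/8,3/8)$, if $u\in[7/16,1/2)$;
- $[0,1/8)\cup[3/8,1/2)$, if $u\in[1/2,9/16)$;
- $[0,1/2)$, otherwise.

Extend it by $c_*(u+1/2,v+1/2)=c_*(u,v)$, with addition modulo 1. The marginals are uniform, $c_*\le4$, and $I(U;V)=\frac54\log2$.

Call $I(P)/\log|P|$ the *value* of a partition of either axis. The bit $B=\mathbf 1\{V\ge1/2\}$ is a function of $U$, so a single cut of the $V$-axis at $1/2$ has value $1$. Apart from single cuts of the $V$-axis in $[0.4,0.6]$, every partition has value below $0.98$:

- With three or more parts, the value is at most $\frac54\log2/\log3<0.79$.
- A single cut of the $V$-axis outside $[0.4,0.6]$ has value at most $h(0.4)/\log2<0.98$.
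- A single cut $Q$ of the $U$-axis leaves $[0,1/2]$ or $[1/2,1]$ uncut, and $B$ is a fair bit on each of these. Hence $I(U_Q;V)\le I(U_Q;B)+I(U;V\mid B)\le(\frac12+\frac14)\log2$.

These inequalities survive small perturbations. For a copula density $c\le4$, we have $I(P)=\iint c_P\log c_P$, where $c_P$ is $c$ averaged over each part of $P$. Averaging contracts $L^1$, and $x\log x$ has a concave modulus of continuity on $[0,4]$. So there is an absolute $\gamma>0$ such that $\|c-c_*\|_1\le2\gamma$ changes every value by less than $0.01$. For such $c$, formula (1) becomes
$$\mathrm{MIC}^*=\frac1{\log2}\sup_{a\in[0.4,0.6]}\Big(h(a)-\int_0^1h\big(\Pr(V\le a\mid U=u)\big)\,du\Big).\tag{10}$$

Let $c_0$ be the convolution of $c_*$ on the torus with a smooth product probability kernel of radius at most $1/64$. Choose the radius small enough that $\|c_0-c_*\|_1\le\gamma$. Then $c_0$ is a smooth copula density bounded by $4$.

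For $u\in A$, the section $c_0(u,\cdot)$ is a fixed smooth density $\phi_-$ supported in $(0,0.4)$. The section $c_0(u+1/2,\cdot)$ is its shift $\phi_+$, supported in $(0.6,1)$. Take $t_0=\min\{\gamma,1/4\}$. The density in the lemma is
$$c_t(u,v)=c_0(u,v)+\big(t(u)-t(u-\tfrac12)\big)\big(\phi_+(v)-\phi_-(v)\big).$$
Both factors of the perturbation integrate to zero, so the marginals remain uniform. The $s$-Hölder constant of $c_t$ is at most an absolute constant $L_0$. Also $0\le c_t\le4$ and $\|c_t-c_0\|_1=4\int t\le\gamma$, so (10) applies to $c_t$.

Now fix any $a\in[0.4,0.6]$ and $u\in A$. The integrand in (10) changes from $0$ to $h(t(u))$ at both $u$ and $u+1/2$, and it is unchanged outside $A\cup(A+1/2)$. The change does not depend on $a$, which proves (9). ∎

*Proof of Lemma 8.* Put $x=\sin^2(\varphi/2)=(1-\cos\varphi)/2$, with $\varphi$ uniform on the circle. We have the Fourier series
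$$\log x=-2\log2-2\sum_{j\ge1}\frac{\cos(j\varphi)}j.$$
It follows that for $j\ge2$, the coefficient of $\cos(j\varphi)$ in $x\log x$ is $1/(j(j^2-1))$. Define
$$K(\varphi)=\sum_{|j|<r}\Big(1-\frac{|j|}r\Big)\cos\big((2r+j)\varphi\big).$$
This is the Fejér kernel multiplied by $\cos(2r\varphi)$, so $\mathbb E|K|\le1$. Its frequencies lie strictly between $r$ and $3r$, and its coefficients are nonnegative with sum $r$. Therefore $\mathbb E[Kx^d]=0$ for $0\le d\le r$, and
$$\mathbb E[Kx\log x]\ge\frac r{2(3r)^3}=\frac1{54r^2}.$$
Push the positive and negative parts of $K$ forward under $\varphi\mapsto x$. They have equal mass, at most $1/2$. Normalizing them gives $\nu_0$ and $\nu_1$, and it can only increase the gap. ∎
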